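# Instant Chaos on the Edge of Stability: Any Flow Can Bifurcate from a Flattest Minimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Near a manifold of minimizers, gradient descent with a large learning rate is usually described as a period-2 oscillation across the manifold, combined with a drift along it toward lower sharpness. We ask which bifurcation occurs where this drift ends, when the learning rate $\eta$ passes the stability threshold $\eta_*$ of a locally flattest minimizer. Given any smooth flow on a closed manifold and any accuracy, we construct an open set of overparameterized least-squares losses with the following behavior. Gradient descent converges locally up to and including $\eta_*$. For every slightly larger $\eta$, it reproduces the given flow on an attracting manifold of size $\sqrt{\eta-\eta_*}$. In particular, convergence can give way directly to chaos, with a Lyapunov exponent of order $\sqrt{\eta-\eta_*}$ and no period doubling. This happens although the first Lyapunov coefficient is positive in every sharpest direction.

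## 1. Introduction

Neural networks are commonly trained on the Edge of Stability (EoS), where the product of the learning rate $\eta$ and the sharpness $\lambda_{\max}$ is close to or above $2$ (Cohen et al., 2021). Gan (2026) describes this regime near a manifold of minimizers $\mathcal M$ through two conditions on a unit top eigenvector $v$ of the Hessian:

$$c_1=\tfrac{\eta}{2}\nabla^3\mathcal L[v]^2\big[(\nabla^2\mathcal L)^\dagger\nabla^3\mathcal L[v]^2\big]-\tfrac{\eta}{6}\nabla^4\mathcal L[v]^4>0,\qquad \Pi_{T\mathcal M}\nabla^3\mathcal L[v]^2\ne0. \tag{1}$$

The first makes the flip bifurcation in the normal direction supercritical. The second makes the oscillation push the iterates toward flatter minimizers.

This mechanism is exhausted once even the flattest nearby minimizer is unstable. **Is the bifurcation at that point still a flip, and if not, what can it be?**

Existing convergence theorems assume a simple top eigenvalue at the flattest minimizer, and they find a period-2 orbit. However, minimizing a largest eigenvalue tends to make eigenvalues collide (Overton, 1988), and such collisions can survive every small perturbation of the model. We show that the tangent drift then feeds back on the direction of oscillation, and that this feedback can produce arbitrary dynamics.

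Our contributions are the following:

- We prove that any smooth flow can be reproduced, to any accuracy, on an attractor born at the threshold (Theorem 4.5). This holds on an open set of models, with (1) satisfied for every top eigenvector at every nearby minimizer.
- We obtain a direct transition from convergence to chaos. A fixed open set of initializations converges at $\eta_*$ and has Lyapunov exponent $\Theta(\sqrt{\eta-\eta_*})$ at every slightly larger learning rate (Corollary 4.6).
- We show that the flat directions are essential. At a nondegenerate minimum only periods one and two occur locally, whatever the multiplicity (Proposition 4.1).

## 2. Related Work

**Bifurcations at the threshold.** Chen and Bruna (2023) and Mulayoff and Stich (2026) give conditions for stable period-2 orbits. Litman (2026) finds such orbits variationally and allows repeated eigenvalues. The closest rigorous results are those of MacDonald et al. (2025) and MacDonald and Vidal (2026) for overparameterized least squares. Under hypotheses that include a simple top eigenvalue, they prove convergence to a period-2 orbit just above the threshold of the flattest minima. Our theorem shows that this conclusion fails on an open set of models.

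**Several critical eigenvalues.** Damian et al. (2023) identified self-stabilization for one eigenvalue, and Cohen et al. (2025) model its time average for several. Berthier (2026) formally derives the self-stabilization system for several eigenvalues and observes persistent fluctuations. Our system (3) is that system without progressive sharpening.

**Chaos in gradient descent.** Chaos is known for multiscale losses (Kong and Tao, 2020) and near the boundary of the convergence region (Liang and Montúfar, 2025). It also occurs at learning rates beyond a period-doubling regime (Chen et al., 2023; Kalra et al., 2023; Hofmann, 2026). Here it appears at the first instability of a fixed smooth loss, with vanishing amplitude.

**Universality.** The term *instant chaos* comes from Guckenheimer and Worfolk (1992), who studied vector fields with symmetry. Realizing a prescribed vector field on a slow manifold is an established method (Poláčik, 1995; Vakulenko, 2000), and Andrade et al. (2021) prove a universality theorem for learning in games. The difficulty in our setting is openness. It forces every quadratic moment of the oscillation to drive a tangent variable, and all these variables must be stabilized.

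## 3. Bifurcation Theory

A closed $C^1$ submanifold $\Lambda$, invariant under a flow or diffeomorphism $g^t$, is *normally attracting* if there are constants $0\le a<b$ and $C$ such that:

- $\|Dg^t|_{T\Lambda}\|\le Ce^{a|t|}$ for all $t$;
- the induced map on the normal bundle has norm at most $Ce^{-bt}$ for $t\ge0$.

**Theorem 3.1** (Persistence; Fenichel, 1971; Hirsch et al., 1977). *Let $\Lambda$ be normally attracting for a diffeomorphism $g$. There is a neighborhood $O$ of $\Lambda$ such that every $\tilde g$ sufficiently $C^1$-close to $g$ has a normally attracting manifold $\tilde\Lambda$ which attracts $O$ and contains every compact invariant subset of $O$. It is the image of an embedding of $\Lambda$ that tends to the inclusion in $C^1$ as $\tilde g\to g$.*

Throughout, $\phi$ is the time-one map of a smooth vector field $X$ on a closed Riemannian manifold $N$.

**Definition 3.2.** A flow $g^t$ *$\varepsilon$-emulates* $\phi$ if there are a $C^1$ embedding $\iota$ of some $N\times\mathbb T^r$ onto a normally attracting manifold and a time $T>0$ such that
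$$d_{C^1}(\iota^{-1}g^T\iota,\ \phi\times\mathrm{id})<\varepsilon .$$

By Theorem 3.1, emulation survives $C^1$-small changes of the vector field. It also survives two standard reductions.

**Lemma 3.3.**

*(a) Consider a smooth system $\dot\xi=A(\xi,x,\kappa)$, $\dot x=\kappa B(\xi,x,\kappa)$. Suppose $A(\xi_0(x),x,0)=0$ and $\partial_\xi A$ is Hurwitz there. If $\dot x=B(\xi_0(x),x,0)$ $\varepsilon$-emulates $\phi$, so does the full system for small $\kappa>0$.*

*(b) Consider $\dot w=A_0w+\delta G(w,q)$, $\dot q=A_1q+\delta G_1(w,q)$, with $A_0$ skew-symmetric, $A_1$ Hurwitz and $G,G_1$ polynomial. Let $\bar G(w)$ be the time average of $e^{-A_0t}G(e^{A_0t}w,0)$. If $\dot w=\bar G(w)$ $\varepsilon$-emulates $\phi$, so does the full system for some arbitrarily small $\delta>0$.*

All proofs are in Appendix A.

## 4. Application to Gradient Descent

Write $f(x)=x-\eta\nabla\mathcal L(x)$ and $x_t=f^t(x_0)$. For a minimizer $x_*$ of sharpness $\lambda_*$, put
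$$\eta_*=2/\lambda_*,\qquad \mu=\eta\lambda_*-2 .$$

### 4.1 Simple Case

A repeated top eigenvalue alone does not create complicated dynamics.

**Proposition 4.1.** *Let $\mathcal L\in C^2$ have a minimizer $x_*$ with $\nabla^2\mathcal L(x_*)\succ0$. There is a ball around $x_*$ such that, for small $|\mu|$, every orbit staying in the ball satisfies $\sum_t\|x_{t+2}-x_t\|^2<\infty$. Hence all its limit points have period one or two.*

### 4.2 General Case

Let $\mathcal L=\frac12\|F\|^2$ with $F:\mathbb R^{k+m}\to\mathbb R^k$ smooth, and suppose that

$$F(x_*)=0,\qquad DF(x_*)DF(x_*)^\top=\lambda_*I,\qquad\lambda_*>0. \tag{2}$$

Near $x_*$ the minimizers form a Morse–Bott manifold $\mathcal M$ of dimension $m$. The top eigenvalue at $x_*$ has multiplicity $k$.

For a normal vector $p$ and a tangent vector $y$, define
$$W(p,y)=\tfrac12\nabla^3\mathcal L(x_*)[p]^2[y]=\tfrac12\langle p,S(y)p\rangle,$$
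where $S:\mathbb R^m\to\mathrm{Sym}_k$ is linear. Let $V$ be the vector field

$$\dot p=\nabla_pW,\qquad \dot y=-\nabla_yW. \tag{3}$$

Since $W$ is quadratic in $p$ and linear in $y$, this field conserves $E=\|p\|^2+2\|y\|^2$.

**Lemma 4.2.** *Under (2), there are smooth coordinates $x=(p,y)$ centered at $x_*$ and orthonormal to first order, in which $\mathcal M=\{p=0\}$ and*

$$f^2(x)=x+2\eta_*V(x)+O(\|x\|^3+|\mu|\|x\|), \tag{4}$$

$$E(f^2(x))-E(x)=4\mu\|p\|^2+Q(x)+O\big(\|p\|^2(\|x\|^3+|\mu|\|x\|+\mu^2)\big). \tag{5}$$

*The $y$-component of the error in (4) is $O(\|p\|^2(\|x\|+|\mu|))$. The function $Q$ is a quartic form with $Q=O(\|p\|^2\|x\|^2)$. Both $W$ and $Q$ depend continuously on the 4-jet of $F$ at $x_*$.*

**Definition 4.3.** System (3) is *complete* if $k\ge2$ and $S$ is an isomorphism onto $\{Y\in\mathrm{Sym}_k:\operatorname{tr}(Y\Sigma)=0\}$ for some $\Sigma\succ0$.

Completeness makes $x_*$ a strict local minimizer of the sharpness on $\mathcal M$. It also makes (2) persist under all small perturbations of $F$. The core of the paper is that this robust case already contains every flow.

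**Proposition 4.4.** *For every $\phi$ and $\varepsilon>0$, some complete system (3), restricted to $\{E=1\}$, $\varepsilon$-emulates $\phi$ on a manifold disjoint from $\{p=0\}$.*

Transferring this to gradient descent gives our main result.

**Theorem 4.5.** *For every $\phi$ and $\varepsilon>0$ there are integers $d,k,r$ and a nonempty set $\mathcal F$ of smooth maps $\mathbb R^d\to\mathbb R^k$, open in the $C^4$ norm on the unit ball, with the following property. For each $F\in\mathcal F$, the loss $\frac12\|F\|^2$ has a zero $x_*$, a neighborhood $U$ of $x_*$, a nonempty open set $U'\subset U$ and a number $\mu_0>0$ such that:*

1. *The minimizers in $U$ form a Morse–Bott manifold on which $\lambda_{\max}(x)\ge\lambda_*+c\|x-x_*\|$ for some $c>0$. At each of them, (1) holds for every unit top eigenvector.*
2. *If $-\mu_0\le\mu\le0$, gradient descent converges to a minimizer from every $x_0\in U$.*
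3. *If $0<\mu\le\mu_0$, then $U$ contains no point of least period two.*
4. *If $0<\mu\le\mu_0$, there is a $C^1$ embedding $\iota_\eta:N\times\mathbb T^r\times[-1,1]\to U$. Its image lies at distance $\Theta(\sqrt\mu)$ from $x_*$, is mapped into itself by $f^2$, and attracts $x_{2t}$ for every $x_0\in U'$. For an even integer $T_\eta=\Theta(\mu^{-1/2})$,*
$$d_{C^1}\big(\iota_\eta^{-1}f^{T_\eta}\iota_\eta,\ \phi\times\mathrm{id}\big)<\varepsilon .$$

The loss and the set $U'$ are fixed before $\eta$ is chosen. The learning rate is therefore the only bifurcation parameter. Taking $X$ to be an Anosov field gives the following.

**Corollary 4.6** (Instant chaos). *The set $\mathcal F$ can be chosen so that, for each $F\in\mathcal F$, there are $c,C>0$ with*
$$c\sqrt\mu\le\liminf_{t\to\infty}\frac{\log\|Df^t(x_0)\|}{t}\le\limsup_{t\to\infty}\frac{\log\|Df^t(x_0)\|}{t}\le C\sqrt\mu$$
*for every $x_0\in U'$ and every $0<\mu\le\mu_0$.*

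Thus these initializations have no windows of stable periodicity just above the threshold. Since $\mathcal F$ is open, it meets every family of models that is dense in $C^4$, including the polynomial models.

## 5. Illustrative Example

We now describe the system behind Proposition 4.4. If one normal coordinate carries nearly all of $E$, it stays nearly constant. The remaining variables then obey

$$M\dot p=b+Hp,\qquad \dot b=-Cp,\qquad \dot H=-K(pp^\top-\Sigma_0). \tag{6}$$

Here $H$ is a symmetric matrix, $M,C,\Sigma_0$ are positive definite matrices, and $K$ is a positive definite operator on symmetric matrices. In dimension one this is the Nosé–Hoover oscillator (Hoover, 1985).

**Lemma 5.1.** *If some system (6) $\varepsilon$-emulates $\phi$, then the conclusion of Proposition 4.4 holds for $\phi$ and $\varepsilon$.*

Our building block is the planar linear oscillator $M\dot p=b+H^0p+\Phi$, $\dot b=-Cp$, with forcing $\Phi$ and

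$$M=\frac12\begin{pmatrix}3&1\\1&1\end{pmatrix},\qquad C=\frac{\omega^2}2\begin{pmatrix}3&-1\\-1&1\end{pmatrix},\qquad H^0=\omega\begin{pmatrix}1&0\\0&-1\end{pmatrix}. \tag{7}$$

The signs in $H^0$ place one direction above the stability threshold and one below it. Put $D(s)=sM-H^0+C/s$. Direct expansion gives

$$s^2\det D(s)=\tfrac12(s^2+\omega^2)(s+\omega)^2. \tag{8}$$

So the oscillator has one neutral rotating mode, and all other motion decays. We identify $\mathbb R^2$ with $\mathbb C$.

**Lemma 5.2.** *In the coordinates $\zeta=\overline{Mp}-i\bar b/\omega$ and $q=p-\zeta$, we have $\dot\zeta=i\omega\zeta+\bar\Phi$, while $q$ obeys a Hurwitz linear system forced by $\Phi$. The forcing $\Phi_+e^{i\omega t}+\Phi_-e^{-i\omega t}$ has the particular response*
$$p=\bar\Phi_-\,te^{i\omega t}+\frac{2\Phi_--\bar\Phi_+}{2\omega}\,e^{-i\omega t}. \tag{9}$$

When many such oscillators are combined in (6), the variable $H$ fixes their amplitudes and correlations but leaves their phases free. Although $K$ is symmetric, it can couple these phases in one direction only. This yields networks of Sakaguchi–Kuramoto (1986) type with unrestricted coefficients.

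**Lemma 5.3.** *Let $\Omega_\alpha\in\mathbb R$, $c_{\alpha\beta}\in\mathbb C$ and $\psi_0=0$. Suppose that the system*
$$\dot\psi_\alpha=G_\alpha(\psi):=\Omega_\alpha+\sum_{0\le\beta\le n,\ \beta\ne\alpha}\operatorname{Re}\big(c_{\alpha\beta}e^{i(\psi_\beta-\psi_\alpha)}\big),\qquad 1\le\alpha\le n, \tag{10}$$
*on $(-1,1)^n$ $\varepsilon$-emulates $\phi$. Then so does a system (6) built from $2n+2$ oscillators.*

Even one oscillator goes beyond the flip bifurcation. In that case the proof gives an attracting closed orbit of (6), so Theorem 4.5 holds with $N$ a point, $k=3$ and $d=8$. On an open set of models with three residuals and eight parameters, the even iterates rotate around an annulus and no nearby period-2 orbit exists.

## 6. Conclusion

The sharpness-reducing drift can end at a point where several eigenvalues reach the threshold together. A positive first Lyapunov coefficient does not determine the bifurcation there. Any flow can be approximated on the resulting attractor, and this behavior is stable under perturbation of the model.

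Our models are constructed, and we give no lower bound on the size of $\mathcal F$ or $U'$. It remains open whether instant chaos occurs in standard architectures, and what the smallest multiplicity producing it is.

## A. Proofs

### A.1 Preliminaries

A matrix is *Hurwitz* if its eigenvalues have negative real parts. Positive definite operators are always symmetric. In $d_{C^1}$, derivatives are compared in operator norm, using a fixed isometric embedding of $N$ in Euclidean space and flat metrics on the other factors.

In Theorem 3.1, any diffeomorphism close to the identity that commutes with $\tilde g$ preserves $\tilde\Lambda$. Indeed, it and its inverse send $\tilde\Lambda$ to compact $\tilde g$-invariant subsets of $O$. So if $\tilde g$ is the time-$T$ map of a flow, or a power of a map close to the identity, then $\tilde\Lambda$ is invariant under that flow or map.

### A.2 Proof of Lemma 3.3

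(a) Over a compact domain, Fenichel (1979) gives a locally invariant, exponentially attracting graph that is $O(\kappa)$-close to $\xi_0$ in $C^2$. In the time $\kappa t$, the field on this graph tends in $C^1$ to the reduced field. Apply Theorem 3.1 inside the graph.

(b) Cut off $G$ and $G_1$ outside a large ball. The center manifold theorem (Vanderbauwhede, 1989) gives an exponentially attracting invariant graph $q=q(w)$ of $C^2$-size $O(\delta)$.

In complex eigencoordinates of $A_0$, every monomial of $G(\cdot,0)-\bar G$ has nonzero frequency. A polynomial change of variables $w\mapsto w+O(\delta)$ removes these monomials. The field on the graph becomes $A_0w+\delta\bar G(w)+O(\delta^2)$ in $C^1$.

The field $\bar G$ commutes with $e^{A_0t}$. By Gronwall's inequality in the rotating frame, the time-$T/\delta$ map is $O(\delta)$-close in $C^1$ to $e^{A_0T/\delta}$ composed with the time-$T$ map of $\bar G$. By recurrence of rotations, $e^{A_0T/\delta}\to I$ along some sequence $\delta\to0$. Apply Theorem 3.1 along this sequence.

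In both cases, contraction transverse to the graph has a rate of order one, while the rates along it tend to zero. The resulting manifold is therefore normally attracting in the full space. ∎

### A.3 Proof of Proposition 4.1

We use the edge coupling of Litman (2026) as a two-step Lyapunov function, in the manner of Marcus and Westervelt (1989).

Put $d_t=x_{t+2}-x_t$. Then $d_{t+1}=A_td_t$, where $A_t$ is as close as we wish to $I-\eta_*\nabla^2\mathcal L(x_*)$. The latter equals $-I$ on the top eigenspace and is a strict contraction on its orthogonal complement. Split $d=d^\parallel+d^\perp$ accordingly. The cone $\|d^\perp\|\le\frac12\|d^\parallel\|$ is forward invariant. If $d_t$ never enters it, then $d_t^\perp$, and hence $d_t$, decays geometrically.

Inside the cone,
$$\langle d,(\nabla^2\mathcal L(x_*)-\eta_*^{-1}I)d\rangle\ge\big(\tfrac45-\tfrac12\big)\lambda_*\|d\|^2 .$$
Let $a_t=\mathcal L(x_t)+\mathcal L(x_{t+1})-\|x_{t+1}-x_t\|^2/(2\eta)$. Once $d_t$ is in the cone, Taylor's theorem gives
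$$a_{t+1}-a_t=\mathcal L(x_t+d_t)-\mathcal L(x_t)-\langle\nabla\mathcal L(x_t),d_t\rangle-\frac{\|d_t\|^2}{2\eta}\ge\frac{\lambda_*}{10}\|d_t\|^2 .$$
Since $a_t$ is bounded, the claim follows. ∎

### A.4 Proof of Lemma 4.2

Parameterize $\mathcal M$ as a graph $\chi(y)$ over its tangent space at $x_*$. At $\chi(y)$, put $G=DF\,DF^\top$ and $P=DF^\top G^{-1/2}$. The columns of $P$ form an orthonormal normal frame, and $\nabla^2\mathcal L\,P=PG$.

Use the chart $(p,y)\mapsto\chi(y)+P(y)p$. In it,
$$f(p,y)=\big((I-\eta G(y))p,\ y\big)+O(\|p\|^2).$$
Hence both $E\circ f^2-E$ and the $y$-component of $f^2-\mathrm{id}$ vanish to second order on $\{p=0\}$.

First take $\mu=0$ and work in linear coordinates. Let $A=\operatorname{diag}(-I_k,I_m)$, and let $\mathcal L_j$ be the degree-$j$ Taylor term of the loss. Then $f=Ax-\eta_*\nabla\mathcal L_3+O(\|x\|^3)$, so
$$f^2(x)=x-\eta_*A\nabla(\mathcal L_3+\mathcal L_3\circ A)(x)+O(\|x\|^3).$$
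Since $\mathcal L=O(\|y\|^4)$ on the tangent space, $\mathcal L_3+\mathcal L_3\circ A=2W$. The quadratic term of $f^2$ is thus $2\eta_*V$, and it is unchanged by a coordinate change tangent to the identity. For general $\mu$, the linear part of $f^2$ is $((1+\mu)^2p,y)$. This proves (4).

As $V$ conserves $E$, the expansion of $E\circ f^2-E$ at $\mu=0$ starts with a quartic form $Q$. For general $\mu$, its quadratic part is $((1+\mu)^4-1)\|p\|^2$. Taylor's formula and the second-order vanishing in $p$ give the stated remainders.

Finally, the 3-jets of $f$ and of the chart depend continuously on the 4-jet of $F$, once a basis of the tangent space is chosen continuously. ∎

### A.5 Proof of Proposition 4.4

By Lemmas 5.1 and 5.3, proved below, it suffices to emulate $\phi$ by (10). This step is a routine use of the slow-manifold realization method.

Embed $N$ in a Euclidean space. Extend $X$ to a tubular neighborhood, with normal contraction strong enough to make $N$ normally attracting. A sufficiently $C^1$-close polynomial field then $\varepsilon$-emulates $\phi$.

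Since $4ab=(a+b)^2-(a-b)^2$, this field can be written as $\ell_0(x,w)$, where
$$w_i=\ell_i(x,w_1,\dots,w_{i-1})^2$$
and all the $\ell_i$ are affine. After rescaling the $w_i$, we may assume $|\ell_i|<1$ near $N$ for $i\ge1$. Consider
$$\dot x=\kappa\ell_0,\qquad \dot w_i=(\tilde w_i-w_i)^2-w_i,\qquad \dot{\tilde w}_i=w_i+\ell_i-\tilde w_i .$$
The fast equilibrium is $w_i=\ell_i^2$, $\tilde w_i=w_i+\ell_i$. Its Jacobian is block triangular, with blocks of determinant $1$ and trace $-2-2\ell_i<0$. By Lemma 3.3(a), $\phi$ is $\varepsilon$-emulated by a system of the form
$$\dot x_\alpha=(\text{affine function of }x)+\sum_\beta q_{\alpha\beta}(x_\beta-x_\alpha)^2,\qquad 1\le\alpha\le n .$$

Put $x_0=0$. For fixed $\alpha$, every linear function is a combination of the differences $x_\beta-x_\alpha$ with $0\le\beta\le n$. Replace each linear difference $u$ by $\sin(hu)/h$, and each square $u^2$ by $2(1-\cos hu)/h^2$. For small $h$ this is a $C^1$-small change on compact sets. In the variables $\psi=hx$, the new system has the form (10). ∎

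### A.6 Proof of Theorem 4.5

Take the complete system from Proposition 4.4, with its flow $g^t$ on $\mathbb S=\{E=1\}$, manifold $\Lambda$ and time $T$. We choose a small $\tau\in(0,1/6)$, then a large $\Gamma$, then $\mathcal F$. For each $F\in\mathcal F$ we then choose a small $U=\{E<e_0\}$, and finally $\mu_0$.

**The models.** Let $d=k+m$, and let $\mathcal F$ be a small $C^4$-neighborhood of
$$F_0(p,y)=p+\tfrac12S(y)p+\Gamma\big(\|y\|^2-\tfrac14\|p\|^2\big)p .$$
This map satisfies (2) at the origin with $\lambda_*=1$, and it has the prescribed $S$.

The derivative of $(x,\lambda)\mapsto(F_0,\ DF_0DF_0^\top-\lambda I)$ at $(0,1)$ is $(p,y,\lambda)\mapsto(p,S(y)-\lambda I)$. It is invertible by completeness, since $\operatorname{tr}\Sigma>0$. So every $F\in\mathcal F$ satisfies (2) at a nearby point. Its data $S_F,V_F,Q_F$ are as close as we wish to those of $F_0$.

**Parts 1 and 3.** A nonzero symmetric matrix orthogonal to $\Sigma\succ0$ has a positive eigenvalue. Thus $\lambda_{\max}(S(y))\ge c\|y\|$. Also, $pp^\top$ is never a nonzero multiple of $\Sigma$, so $\|\nabla_yW\|\ge c\|p\|^2$. Both bounds persist in $\mathcal F$.

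The normal Hessian along $\mathcal M$ is $\lambda_*I+S_F(y)+O(\|y\|^2)$, so the first bound gives the growth of the sharpness. The second bound gives the second condition in (1). By Lemma 4.2, it also shows that $f^2$ changes $y$ whenever $p\ne0$. Points with $p=0$ are fixed, so part 3 follows.

The first term of $c_1$ is nonnegative. For $F_0$ we have $\nabla^4\mathcal L(0)[v]^4=-6\Gamma$ for every unit normal vector $v$. Continuity gives $c_1>0$.

**The radial estimate.** For $F_0$, the chart of Lemma 4.2 is the identity. The only term of the loss of degree at most four that depends on $\Gamma$ is
$$\ell=\Gamma\|p\|^2\big(\|y\|^2-\tfrac14\|p\|^2\big).$$
It adds $4(\nabla_p\ell,-\nabla_y\ell)$ to the cubic part of $f^2$. It therefore adds
$$8(p\cdot\nabla_p-2y\cdot\nabla_y)\ell=-8\Gamma\|p\|^2E$$
to $Q$. The rest of $Q$ is $O(\|p\|^2E)$ independently of $\Gamma$. With the stated order of choices, (5) gives on $U$

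$$\big|E\circ f^2-E-4\|p\|^2(\mu-2\Gamma E)\big|\le\tau\|p\|^2(|\mu|+2\Gamma E). \tag{11}$$

**Part 2.** For $\mu\le0$, (11) gives $E\circ f^2-E\le-6\Gamma\|p\|^2E$. So $f^2$ preserves $U$, and $E(x_{2t})$ is nonincreasing. If its limit is zero, then $x_t\to x_*$. Otherwise $\sum_t\|p_{2t}\|^2<\infty$. Then $p_{2t}\to0$, and $y_{2t}$ converges because its increments are $O(\|p_{2t}\|^2)$. The limit is fixed by $f$, so the whole orbit converges.

**Part 4: the invariant manifold.** Let $\mu>0$ and $R^2=\mu/(2\Gamma)$. Write $x=\sqrt E\,w$ with $w\in\mathbb S$, and $E=R^2(1+\tau\rho)$. For $|\rho|\le3$, (4) and (5) express $f^2$ as
$$w\mapsto w+2\eta_*R\sqrt{1+\tau\rho}\,V_F(w)+O(R^2),\qquad\rho\mapsto\rho+O(R^2).$$
These estimates hold in $C^1$, since the errors are rescaled smooth Taylor remainders.

By (11), the increment of $E$ is $\tau\mu\|p\|^2(-4\rho+e)$ with $|e|\le2+\tau\rho$. It is nonpositive for $\rho\ge2/3$ and nonnegative for $\rho\le-2/3$. Hence the shell $|\rho|\le1$ is forward invariant for small $\mu$.

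To work on a closed manifold, choose a smooth $\chi:\mathbb R/8\mathbb Z\to[-3,3]$ equal to the identity on $[-2,2]$. Define $h$ on $\mathbb S\times\mathbb R/8\mathbb Z$ by evaluating the new $w$ and the increment of $\rho$ at $(w,\chi(\rho))$. Then $h=f^2$ on the shell.

Let $T_\eta=2\lfloor T/(2\eta_*R)\rfloor$, and let $g_F^t$ be the flow of $V_F$. Convergence of Euler's method and of its variational equation gives
$$h^{T_\eta/2}(w,\rho)\longrightarrow\big(g_F^{\,T\sqrt{1+\tau\chi(\rho)}}(w),\ \rho\big)\quad\text{in }C^1\text{ as }\mu\to0 .$$
For small $\tau$ and small $V_F-V$, this limit is arbitrarily close to $g^T\times\mathrm{id}$. The smallness required does not depend on $\Gamma$.

Theorem 3.1 now gives an $h$-invariant normally attracting manifold $\tilde\Lambda$ close to $\Lambda\times\mathbb R/8\mathbb Z$. After a reparameterization $C^1$-close to the identity, its embedding preserves $\rho$. On $\tilde\Lambda$, the map $h^{T_\eta/2}$ is within $\varepsilon$ of $\phi\times\mathrm{id}$. Restricting to $|\rho|\le1$ defines $\iota_\eta$.

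**Part 4: the basin.** A sublevel set of a smooth Lyapunov function (Wilson, 1969) gives an arbitrarily small neighborhood $O'$ of $\Lambda$ in $\mathbb S$, with $V$ pointing strictly inward on its boundary. Fix $O'$ before choosing $\mathcal F$. Take it so that $p\ne0$ on its closure and $O'\times\mathbb R/8\mathbb Z$ lies in the neighborhood from Theorem 3.1. Then $V_F$ also points inward.

For $R^2/2\le E<e_0$, (4) gives $w\mapsto w+2\eta_*\sqrt E\,V_F(w)+O(E)$. This preserves $O'$ when $e_0$ is small. Set
$$U'=\{w\in O',\ e_0/2<E<e_0\}.$$
Along an orbit from $U'$, while $\rho>1$, each double step lowers $E$ by at least $\frac12\tau\mu\|p\|^2\ge c\mu^2$. It lowers $E$ by at most $O(E^2)$, so the orbit cannot jump over the shell. The orbit therefore enters the shell, stays there, and converges to $\tilde\Lambda\cap\{|\rho|\le1\}$. ∎

### A.7 Proof of Corollary 4.6

Let $X$ be the suspension of the toral automorphism $\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with the Sol metric. Then $D\phi$ preserves three orthogonal line fields and stretches them by $(3+\sqrt5)/2$, $1$ and $(3-\sqrt5)/2$.

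Put $\hat h=h^{T_\eta/2}$. Normal attraction gives a continuous, invariant, contracted complement to $T\tilde\Lambda$. Split a vector as $(v^u,v^c,v^s)$, where $v^s$ lies in this complement, $v^u$ lies along the expanding line of $\phi$, and $v^c$ is the remaining tangential part.

For $\varepsilon$ below an absolute constant, $D\hat h$ maps the cone $\|v^c\|\le\|v^u\|$ strictly into itself and multiplies $\|v^u\|$ by more than $2$ there. For large $j$, the derivative $D\hat h^j$ therefore maps the cone $\max(\|v^c\|,\|v^s\|)\le\|v^u\|$ strictly into itself, with expansion greater than $2^j$.

These strict inequalities extend to a neighborhood of $\tilde\Lambda$. The even iterates from $U'$ eventually remain in that neighborhood, and $Df$ is invertible along the whole orbit. The lower limit is thus at least $(\log2)/T_\eta$.

For the upper bound, $\|Df(x)\|\le1+\mu+O(\|x-x_*\|)$, and eventually $\|x_t-x_*\|=O(\sqrt\mu)$. ∎

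### A.8 Proof of Lemma 5.1

Add a scalar normal variable $p_0$, take $y=(b,H)$, and set
$$W=p_0\langle b,p\rangle+\tfrac12\langle H,\ pp^\top-p_0^2\Sigma_0\rangle .$$
Give the normal and tangent spaces the squared norms
$$\varrho^{-2}p_0^2+\langle p,Mp\rangle,\qquad \langle b,C^{-1}b\rangle+\tfrac12\langle H,K^{-1}H\rangle .$$

The forms $W(\cdot,y)$ are exactly the quadratic forms with mean zero under the covariance $\operatorname{diag}(1,\Sigma_0)$, and each occurs once. So (3) is complete in orthonormal coordinates.

On the half $p_0>0$ of the level set $E=\varrho^{-2}$, use $(p,b,H)$ as coordinates. There $p_0=1+O(\varrho^2)$ in $C^1$ on compact sets, so (3) tends to (6) as $\varrho\to0$. Apply Theorem 3.1. By homogeneity, all positive levels of $E$ carry the same flow up to a constant change of time. ∎

### A.9 Proof of Lemma 5.2

Let $\gamma=(1+i)/2$. In complex notation,
$$Mp=p+\gamma\bar p,\qquad Cp=\omega^2(p+\bar\gamma\bar p),\qquad H^0p=\omega\bar p .$$
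Since $1+i\gamma=i\bar\gamma$,
$$\dot\zeta=\bar b+\omega p+\bar\Phi+i\omega(\bar p+\gamma p)=i\omega\zeta+\bar\Phi .$$

The unforced system has the solutions $p=ze^{i\omega t}$, $b=i\omega(p-\bar\gamma\bar p)$, and these fill the plane $q=0$. So the equation for $q$ does not involve $\zeta$. By (8), its eigenvalues are $-\omega,-\omega$.

Finally, substituting $p=\alpha te^{i\omega t}+\beta e^{-i\omega t}$ gives
$$M\dot p-H^0p+C\!\int\! p=(2\alpha-2\omega\bar\beta)e^{i\omega t}+\bar\alpha e^{-i\omega t}.$$
Solving for $\alpha$ and $\beta$ yields (9). ∎

### A.10 Proof of Lemma 5.3

**Step 1: the system.** Group the oscillators into pairs $\alpha=0,\dots,n$. Give pair $\alpha$ the frequencies $\frac32\pm t_\alpha$, where $t_0,\dots,t_n\in(0,\frac12)$ are rationally independent. The frequencies $\omega_j$ are distinct, and each pair has sum $3$. For $j\ne l$, the number $|\omega_j\pm2\omega_l|$ is not one of the frequencies.

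Let $M,C,H^0$ be block diagonal, with blocks (7) at the frequencies $\omega_j+\delta\Delta_j$. Let $\Sigma_0$ have blocks $\frac12\sigma_jI_2$. Write $H=H^0+\delta\hat H$, where
$$\Phi_j:=(\hat Hp)_j=v_jp_j+u_j\bar p_j+\sum_{l\ne j}Z_{jl}p_l .$$
Here $v_j\in\mathbb R$, $u_j\in\mathbb C$, and $Z_{jl}=Z_{lj}^\top$ is a real $2\times2$ matrix. Oscillator $j$ is forced by $\delta\Phi_j$.

The gradients of $\langle\hat H,pp^\top-\Sigma_0\rangle$ in these variables are $e_j:=|p_j|^2-\sigma_j$, $p_j^2$ and $2p_jp_l^\top$. We prescribe

$$\sigma_j\dot v_j=-\delta\big(e_j+\operatorname{Re}(p_j^2)\big),\qquad \sigma_j\dot u_j=-\omega_jp_j^2-\delta e_j,\qquad \dot Z=-(K_0+\kappa K_1)(p_jp_l^\top)_{j<l}. \tag{12}$$

The operator $K_0$ is positive definite and acts separately on each block $(j,l)$. The operator $K_1$ is symmetric. For small $\kappa$ and $0<\delta<1$, (12) defines a positive definite $K$, as (6) requires. We will choose $\sigma$, $K_0$, $K_1$, $\kappa$, $\Delta$ and $\delta$, in that order.

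To describe $K_1$, write $Z_{jl}p=g_{jl}p+g'_{jl}\bar p$. Then $g_{lj}=\bar g_{jl}$, and the gradient in $g_{jl}$ is $2p_j\bar p_l$. Take distinct pairs $(j,j')$ and $(l,l')$, and put $\nu=\omega_j-\omega_l=\omega_{l'}-\omega_{j'}$. For $c\in\mathbb C$, consider the symmetric coupling that adds

$$-\kappa\nu c\,p_{l'}\bar p_{j'}\ \text{ to }\ \dot g_{jl},\qquad -\kappa\nu\bar c\,p_j\bar p_l\ \text{ to }\ \dot g_{l'j'}. \tag{13}$$

A *link* is the sum of (13) and the same coupling with $l$ and $l'$ exchanged, using the same $c$. The operator $K_1$ will be a sum of links.

**Step 2: averaging.** Let $\xi=(\zeta_j,q_j)_j$ be the coordinates of Lemma 5.2, so that $\dot\xi=\mathcal A\xi+\delta\varphi$ with $\mathcal A$ independent of $\delta$.

At $\delta=0$, the derivative of $(u,Z)$ is a quadratic function $-P(\xi)$. Each of its monomials either contains $q$ or has nonzero frequency. Hence there is a quadratic $\Psi$, with monomials of the same types, satisfying $D\Psi(\xi)\mathcal A\xi=-P(\xi)$. Put $(\tilde u,\tilde Z)=(u,Z)-\Psi(\xi)$. The system now has the form of Lemma 3.3(b), with $w=(\zeta,v,\tilde u,\tilde Z)$.

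We average along the free motion $\xi_0(t)$, on which $p_j=z_je^{i\omega_jt}$. Put $J_j=|z_j|^2/\sigma_j$ and $s_j=\overline{\tilde u_j}$. The forcing $\Phi_j$ has four parts.

- Since $u_j=\tilde u_j+ip_j^2/(2\sigma_j)$, the diagonal block contributes $(v_j+\frac i2J_j)p_j+\tilde u_j\bar p_j$.
- The terms $\tilde Z_{jl}p_l$ have frequencies $\pm\omega_l$.
- The $K_0$-part of $\Psi$ in block $(j,l)$ is bilinear in $p_j$ and $p_l$. These parts contribute $B_jp_j+\overline{A_jp_j}$, together with terms of frequencies $\pm\omega_j\pm2\omega_l$. The complex numbers $A_j,B_j$ are linear in $J$ and in $K_0$.
- The links contribute $\kappa R_je^{i\omega_jt}$.

To compute $R$, integrate (13). Apart from the factor $\kappa$, this adds $ic\,p_{l'}\bar p_{j'}$ to $g_{jl}$ and $i\bar c\,p_j\bar p_l$ to $g_{l'j'}$. Let $\Pi=\bar z_j\bar z_{j'}z_lz_{l'}$. The contributions to $\bar zR$ at the oscillators $(j,j',l,l')$ are
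$$\big(ic\Pi,\ -ic\Pi,\ -i\overline{c\Pi},\ i\overline{c\Pi}\big).$$
Exchanging $l$ and $l'$ leaves $\Pi$ unchanged and swaps the last two entries. A link therefore contributes

$$(2ic\Pi,\ -2ic\Pi,\ 0,\ 0). \tag{14}$$

It acts on the first pair and has no effect on the second.

It remains to average $-D\Psi(\xi_0)\varphi$, which appears in the equations for $(\tilde u,\tilde Z)$. Split $\varphi=\varphi_{\rm res}+\varphi_{\rm nr}$, where $\varphi_{\rm res}$ collects the terms of frequency $\omega_j$ in the equation for $\zeta_j$. Then $D\Psi(\xi_0)\varphi_{\rm res}$ has mean zero. Let $\xi_1$ be a bounded solution of $\dot\xi_1=\mathcal A\xi_1+\varphi_{\rm nr}$. We have
$$\frac{d}{dt}\big(D\Psi(\xi_0)\xi_1\big)=-DP(\xi_0)\xi_1+D\Psi(\xi_0)\varphi_{\rm nr}.$$
So the required mean is that of $-DP(\xi_0)\xi_1$, which is determined by the linear response of the oscillators.

By (9), the mean first-order change of $\omega_jp_j^2$ is $z_j(2\Phi_{j,-}-\bar\Phi_{j,+})$. By the choice of frequencies, only $\tilde Z_{jl}$ contributes to the mean first-order change of $p_jp_l^\top$. The averaged system is therefore

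$$\begin{aligned}
z_j'&=(i\Delta_j+s_j+A_j)z_j,\\
s_j'&=J_j\big(v_j+\tfrac i2J_j+B_j-2s_j-2A_j\big)+1-J_j+\kappa\,\bar z_jR_j/\sigma_j,\\
v_j'&=1-J_j,\\
\tilde Z'&=-(K_0+\kappa K_1)\,\mathcal R(J)\tilde Z .
\end{aligned} \tag{15}$$

The response operator $\mathcal R$ acts block by block. Let $\mathbf e=(1,-i)^\top$, so that $p_l=\operatorname{Re}(z_le^{i\omega_lt}\mathbf e)$ as a real vector. On block $(j,l)$,

$$\langle Y,\mathcal RZ\rangle=\tfrac12\sigma_lJ_l\operatorname{Re}\big[(Y\mathbf e)^*D_j(i\omega_l)^{-1}Z\mathbf e\big]+\tfrac12\sigma_jJ_j\operatorname{Re}\big[(Y^\top\mathbf e)^*D_l(i\omega_j)^{-1}Z^\top\mathbf e\big], \tag{16}$$

where $D_j$ is the matrix $D$ at frequency $\omega_j$.

**Step 3: stabilizing the correlations.** Fix $j<l$, and write $D=D_j(i\omega_l)$ and $a=\omega_l-\omega_j^2/\omega_l\ne0$. We triangularize $D$ by congruence, a device familiar from work on products of positive definite matrices (Ballantine, 1968). By (7) and (8),
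$$\mathbf e^*D\mathbf e=\operatorname{tr}D=2ia,\qquad \frac{\det D}{\mathbf e^*D\mathbf e}=\frac{2\omega_j+ia}{4}.$$

Take $\mathbf t_1=(t,-i)^\top$ with $t<1$ close to $1$, and put $d_1=\mathbf t_1^*D\mathbf t_1$. Then $\operatorname{Re}d_1=\omega_j(1-t^2)>0$. By continuity, $\operatorname{Re}(\det D/d_1)>0$ as well.

Choose $\mathbf t_2\ne0$ with $\mathbf t_1^*D\mathbf t_2=0$, and let $T=(\mathbf t_1,\mathbf t_2)$. This matrix is invertible because $d_1\ne0$. The matrix $T^*DT$ is triangular, with diagonal entries $d_1$ and $|\det T|^2\det D/d_1$. Its inverse is similar to $(TT^*)^{-1}D^{-1}$. Hence $-(TT^*)^{-1}D^{-1}$ is Hurwitz.

The map $Z\mapsto Z\mathbf e$ identifies real $2\times2$ matrices with $\mathbb C^2$. Define $K_0$ on this block by
$$\langle Y,K_0^{-1}Z\rangle=\operatorname{Re}\big[(Y\mathbf e)^*TT^*Z\mathbf e\big].$$
The first term of (16) then contributes a positive multiple of $-(TT^*)^{-1}D^{-1}$ to $-K_0\mathcal R$. Choose $\sigma_1\ll\sigma_2\ll\cdots$, so that the second term is a small perturbation in every block. Then $-K_0\mathcal R$ is Hurwitz at $J=\mathbf 1$. It remains Hurwitz when $K_0$ is multiplied by any positive number.

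**Step 4: stabilizing the amplitudes.** At $\kappa=0$, the variables $\Xi=(J,s,v,\tilde Z)$ form a closed system, with $J_j'=2J_j\operatorname{Re}(s_j+A_j)$.

If $A=B=0$, each oscillator has the equilibrium $(J_j,s_j,v_j)=(1,i/4,0)$. Its characteristic polynomial is
$$(\lambda+2)(\lambda^3+2\lambda^2+2\lambda+2),$$
whose roots have negative real parts by the Routh–Hurwitz criterion.

Now multiply $K_0$ by a small positive number, so that $A$ and $B$ are small. The equilibrium persists and stays linearly stable, and the equation for $v$ forces $J=\mathbf 1$. The variable $\tilde Z$ does not enter the other equations. Together with Step 3, this gives an equilibrium $\Xi_*$ with $\tilde Z=0$ and a Hurwitz Jacobian.

**Step 5: the phases.** Let $\theta_j=\arg z_j$, and set
$$\Delta_j=-\operatorname{Im}(s_j+A_j)\big|_{\Xi_*}+\kappa\hat\Delta_j,\qquad \Xi=\Xi_*+\kappa\hat\Xi .$$
Then (15) has the form of Lemma 3.3(a), with fast variable $\hat\Xi$ and slow variable $\theta$. Its fast equilibrium satisfies $\hat J=0$ and $\hat v_j-2\hat s_j+\bar z_jR_j/\sigma_j=0$. Since $\hat v_j$ is real, the reduced system is
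$$\dot\theta_j=\hat\Delta_j+\frac{\operatorname{Im}(\bar z_jR_j)}{2\sigma_j}.$$

Let $\psi_\alpha$ be the sum of the two phases in pair $\alpha$, minus the corresponding sum for pair $0$. Consider a link that acts on $\alpha=(j,j')$ and is driven by pair $\beta$. By (14), it adds $\operatorname{Re}(c\Pi)/\sigma_j$ to $\dot\theta_j$ and $-\operatorname{Re}(c\Pi)/\sigma_{j'}$ to $\dot\theta_{j'}$. Here $\Pi$ is a fixed positive multiple of $e^{i(\psi_\beta-\psi_\alpha)}$.

Since $\sigma_j\ne\sigma_{j'}$, we can choose the links and $\hat\Delta$ so that pair $0$ is at rest and, for $\alpha\ge1$,
$$\dot\theta_j=\ell_\alpha G_\alpha(\psi),\qquad \dot\theta_{j'}=(1-\ell_\alpha)G_\alpha(\psi),\qquad \ell_\alpha=\frac{\sigma_{j'}}{\sigma_{j'}-\sigma_j}.$$

For $\psi\in(-1,1)^n$, the angles $\theta_j-\ell_\alpha\psi_\alpha$ and the two phases of pair $0$ are constant. Together with $\psi$ they form a coordinate system. The reduced flow is thus the product of (10) with the identity on $\mathbb T^{n+2}$, so it $\varepsilon$-emulates $\phi$.

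By Lemma 3.3(a), so does (15) for small $\kappa$. By Lemma 3.3(b), so does (6) for a suitable small $\delta$. ∎
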